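# Inconsistency of gradient descent in the training of deep ReLU artificial neural networks with Kaiming initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks are commonly initialized with Gaussian weights and zero biases and then trained by gradient descent. Holzmüller and Steinwart proved that this method is not universally consistent when there is one hidden layer. Their argument needs every neuron to keep its activation pattern, which cannot be expected in deeper networks. We prove inconsistency for every depth, for learning rates asymptotic to any constant multiple of the reciprocal width, and for every stopping rule. There are three data points on which arbitrarily wide networks remain affine forever and converge to a non-global local minimum, with probability tending to one. Hence strong universal consistency fails however fast the width grows, and weak universal consistency fails for polynomially sublinear widths. For large polynomial widths, we also prove inconsistency for inputs with a density and arbitrarily small learning rates.

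*Keywords:* universal consistency, gradient descent, random initialization, local minima, Gram matrix

**Contents**

1. Introduction
2. Mathematical framework for gradient descent (GD) processes
3. Analysis of preactivations near the kink
4. Error analysis for GD processes in the training of deep ANNs

## 1 Introduction

A basic requirement for a regression method is *universal consistency*. For every distribution of bounded data, the risk of the learned function should approach the Bayes risk as the sample grows, either in probability (weak consistency) or almost surely (strong consistency). A standard recipe for artificial neural networks (ANNs) combines the rectified linear unit (ReLU), gradient descent (GD), and the Kaiming initialization [7], which sets all biases to zero. We ask whether this recipe meets the requirement.

Several lines of work bear on the question. Wide ANNs are known to fit data whose directions are separated (cf., e.g., [1, 5]). Consistency and rates are known for GD under other architectures or initializations (cf., e.g., [4, 10, 11]). Training is known to fail when the depth is so large relative to the width that a layer is inactive from the start (cf. [2, 12]).

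The closest result is due to Holzmüller & Steinwart [8]. They prove inconsistency for **one** hidden layer and inputs on a line, under a growth restriction on the width. To the best of our knowledge, the question has remained open for two or more hidden layers.

Our starting point is Jentzen & Kröger [9], who study shallow ANNs with trained, zero-initialized biases. They isolate the kink hyperplane of each input from all the others, and they use Gaussian anti-concentration to control the neurons near these hyperplanes. We use both ideas to prove negative results.

With zero biases, all inputs on a ray share one hyperplane. Training can tell them apart nonlinearly only if a neuron enters the thin region between their hyperplanes that the moving biases open up. We show that no neuron ever does.

**Theorem 1.1.** *Let $d,L\in\mathbb N$ and $\eta>0$, let $\mathbf e\in\mathbb R^d$ be a unit vector, let $x_0=(3d/(14\eta L))^{1/2}$, and let $\mathsf P$ be the uniform distribution on*
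$$(x_0\mathbf e,\,1),\qquad(2x_0\mathbf e,\,-2),\qquad(3x_0\mathbf e,\,1).$$
*Let $n_N\to\infty$ and $n_N\gamma_N\to\eta$. Consider a fully connected ReLU ANN with $L$ hidden layers of width $n_N$ and Kaiming initialization. Train all its weights and biases by GD with learning rate $\gamma_N$ on half the mean squared error of the first $N$ terms of an i.i.d. sequence with law $\mathsf P$, drawn independently of the initializations. Let $f_{N,t}$ be its realization after $t$ steps, and put*
$$\mathcal R_N=\inf_{t\in\mathbb N_0}\int(f_{N,t}(x)-y)^2\,\mathsf P(\mathrm dx,\mathrm dy).$$
*Then, although the Bayes risk is zero,*

1. *it holds almost surely that $\limsup_{N\to\infty}\mathcal R_N\ge2$,*
2. *if $n_N\le N^{1-a}$ for some $a>0$, then $\mathbb P(\mathcal R_N\ge2)\to1$, and*
3. *if the ANN is instead trained on the three points themselves, then, with probability tending to one, GD converges to a non-global local minimum.*

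Theorem 1.1 follows from Theorem 4.2. That result covers all bounded, nondegenerate data on a ray whose least squares intercept is small. If $m_2$ is the second moment of the inputs, the learning rate may be anywhere in an interval around $d/(Lm_2n)$, which is asymptotically the reciprocal curvature of the linearized risk. The infimum over $t$ includes every stopping rule, even one that knows $\mathsf P$.

Depth changes the problem as follows. At width $n$, the smallest initial preactivation is of order $n^{-1}$. In the first layer, preactivations move by about $n^{-3/2}$, so none changes sign. This is the mechanism of [8]. In later layers they move by about $n^{-1/2}$, so one expects about $\sqrt n$ sign changes. We allow these changes and prove that every such neuron *jumps over* the region in which its kink would lie among the data (Proposition 3.7).

For inputs with a density in dimension $d\ge2$, the hyperplanes can be isolated. Theorem 4.3 shows that this causes a second failure at widths $n\ge N^C$. The sample is fitted before the biases become appreciable, and even the constant function $1$ is not learned. Homogeneity of the associated infinite-width kernels is known (cf. [6]). Theorem 4.3 is a finite-width statement, uniform in time, for growing samples.

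The results have the following limits. They concern full-batch GD. Learning rates $o(1/n)$ are covered only by Theorem 4.3. For widths between the ranges of Theorem 1.1(2) and Theorem 4.3, we disprove strong consistency but do not decide weak consistency.

Section 2 sets up the processes and treats the Gram matrices. Section 3 contains the anti-concentration argument. Section 4 derives the main results.

## 2 Mathematical framework for gradient descent (GD) processes

This section defines the training process, proves a quantitative isolation lemma, and introduces an auxiliary process for data on a ray. We write $|\cdot|$, $|\cdot|_\infty$, and $\|\cdot\|$ for the Euclidean, maximum, and operator norms.

### 2.1 Mathematical description of deep ANNs and GD processes

**Setting 2.1.** Let $\sigma(z)=\max\{z,0\}$. An ANN with $L$ hidden layers of width $n$ has parameters $\theta=(W^\ell,b^\ell)_{\ell=1}^{L+1}$ and realization
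$$z^1(x)=W^1x+b^1,\qquad z^{\ell+1}(x)=W^{\ell+1}\sigma(z^\ell(x))+b^{\ell+1},\qquad f_\theta(x)=z^{L+1}(x)\in\mathbb R.$$
Initially all biases vanish and all weights are independent centered Gaussians. Their variance is $2/d$ in $W^1$ and $2/n$ in the other layers. For a probability measure $\mu$ on the data and $\gamma>0$, let
$$\mathcal E(\theta)=\tfrac12\int(f_\theta(x)-y)^2\,\mathrm d\mu,\qquad\theta(t+1)=\theta(t)-\gamma\nabla\mathcal E(\theta(t)).$$
The gradient is computed by backpropagation with $\sigma'(0)=0$.

### 2.2 Gram matrices for vanishing biases

The next lemma is a quantitative version of the hyperplane isolation argument of [9], which goes back to [5].

**Lemma 2.2.** *Let $X_1,\dots,X_N\in\mathbb R^d$ have norms at least $1/c$, and assume that the sine of the angle between any two is at least $N^{-3}$. Let $G\sim\mathcal N(0,2I/d)$. Then the matrix with entries $\mathbb E[\sigma(\langle G,X_i\rangle)\sigma(\langle G,X_j\rangle)]$ has smallest eigenvalue at least $C^{-1}N^{-4d-9}$, where $C$ depends only on $c,d$.*

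*Proof of Lemma 2.2.* Put $\mathbf e_i=X_i/|X_i|$ and $r=N^{-4}/4$. Fix $i$ and let $p$ be standard Gaussian in $\mathbf e_i^\perp$. Then $\mathbb P(|\langle p,\mathbf e_j\rangle|\le r)\le rN^3$ for $j\ne i$, and $\mathbb P(|p|>2\sqrt d)\le1/4$. Hence there is $p\in\mathbf e_i^\perp$ with $|p|\le2\sqrt d$ whose $r$-ball meets no other hyperplane $\mathbf e_j^\perp$.

Let $F(z)=\sum_ja_j\sigma(\langle z,X_j\rangle)$. For $|z-p|\le r/4$, only the $i$th term contributes to the following second difference:
$$|F(z+\tfrac r2\mathbf e_i)-2F(z)+F(z-\tfrac r2\mathbf e_i)|\ge\frac{|a_i|r}{4c}.$$
Squaring and integrating gives $\mathbb EF(G)^2\ge C^{-1}r^{d+2}a_i^2$. Choose $i$ with $a_i^2\ge|a|^2/N$. ∎

Separation of directions cannot be replaced by distinctness. For inputs $x_i\mathbf e$ with $x_i>0$, the ReLU Gram matrix of [9] is proportional to $(1+x_ix_j)_{i,j}$ and has rank at most two. The positivity assertion in [9, Theorem 1.1] therefore needs an additional hypothesis. We do not use that assertion.

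### 2.3 ANNs with prescribed gates

Fix a unit vector $\mathbf e$. *Gates* are diagonal matrices $D^1,\dots,D^L$ with entries in $[0,1]$. Given parameters and gates, define
$$h^0=\mathbf e,\qquad u^\ell=W^\ell h^{\ell-1},\qquad h^\ell=D^\ell u^\ell,$$
$$P^{\ell j}=W^\ell D^{\ell-1}\cdots D^{j+1}W^{j+1},\qquad Q^{\ell j}=P^{\ell j}D^j\quad(1\le j<\ell),\qquad Q^{jj}=I,$$
$$v^\ell=\sum_{j\le\ell}Q^{\ell j}b^j,\qquad\bar v^\ell=D^\ell v^\ell,\qquad\bar v^0=0,\qquad g^j=(P^{L+1,j})^\top,\qquad\delta^j=(Q^{L+1,j})^\top.$$
Thus $\delta^j=D^jg^j$ for $j\le L$, and $\delta^{L+1}=1$. If the gates replace the activations, the preactivations at $x\mathbf e$ are $xu^\ell+v^\ell$. The output is $xU+V$, where $U=u^{L+1}$ and $V=v^{L+1}$.

**Setting 2.3.** Assume Setting 2.1. Let $\mu$ be the law of $(x\mathbf e,y)$, where $1/c\le x\le c$, $|y|\le c$, and $\operatorname{Var}(x)\ge1/c$. Let $m_1,m_2$ be the first two moments of $x$, and let $\alpha x+\beta$ be the least squares line. Assume that
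$$q:=1-n\gamma Lm_2/d\quad\text{satisfies}\quad|q|\le q_0<\tfrac1{16}.$$
Define the residual moments
$$R_1=m_2(U-\alpha)+m_1(V-\beta),\qquad R_0=m_1(U-\alpha)+(V-\beta).$$
A gradient step for the gated ANN is
$$W^j(t+1)=W^j(t)-\gamma\,\delta^j(t)\big(R_1(t)h^{j-1}(t)+R_0(t)\bar v^{j-1}(t)\big)^\top,\qquad b^j(t+1)=b^j(t)-\gamma R_0(t)\delta^j(t).\tag{1}$$
The *ray process* follows (1) from the Kaiming initialization. Its gates are determined layer by layer by $D^\ell_{kk}(t)=\mathbb 1\{u^\ell_k(t)>0\}$.

We will show that the ray process coincides with GD. Two identities will be useful. First,
$$R_0=(m_1/m_2)R_1+\mathfrak v\,(V-\beta),\qquad\mathfrak v=1-m_1^2/m_2\in[c^{-3},1].\tag{2}$$
Second, form $\tilde Q$ from the weights $W(t+1)$ and the secant slopes of $\sigma$ between $u(t)$ and $u(t+1)$, using the gate at time $t$ where these values coincide. Induction over the layers gives
$$u^\ell(t+1)-u^\ell(t)=-\gamma\sum_{j\le\ell}\big(R_1|h^{j-1}|^2+R_0\langle\bar v^{j-1},h^{j-1}\rangle\big)(t)\;\tilde Q^{\ell j}\delta^j(t).\tag{3}$$
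The same identity holds for steps with fixed gates, with those gates used in $\tilde Q$.

## 3 Analysis of preactivations near the kink

The goal of this section is Proposition 3.7, which keeps all preactivations away from zero for logarithmically many steps. It combines a count of the neurons near zero (Lemma 3.5) with a bound on the influence of one neuron on the others (Lemma 3.6).

Put $\varepsilon=n^{-1/2}$ and $\Lambda=n^\nu$. We write $A\lesssim B$ if $A\le\Lambda^KB$ for large $n$, with $K$ depending only on $d,L$. The symbol $\mathcal O(B)$ denotes a quantity of norm $\lesssim B$. Only finitely many exponents $K$ occur, and none depends on $\nu$ or on time. We choose $\nu>0$ so small that the factors $\Lambda^K$ are negligible against the fixed powers of $n$ below. Ordinary constants $C$ do not depend on $n$. Quantities without a time argument refer to the initialization unless stated otherwise.

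### 3.1 Probabilistic analysis at initialization

A *word* is one of the initial matrices $P^{\ell j}$, $(P^{\ell j})^\top$, or $P^{\ell j}D^j(P^{ij})^\top$, where $j<\ell\le L$ and $j<i\le L$.

**Lemma 3.1.** *For each unit vector $\mathbf e$ there is an event $\Omega$, whose complement has probability decaying faster than every power of $n$, on which the following holds.*

1. *We have $\|W^\ell\|\le3$ for $\ell\ge2$ and $|U|\le\Lambda$. For $1\le\ell\le L$,*
$$|u^\ell|_\infty\le\Lambda,\qquad\big||h^\ell|^2/n-1/d\big|\le\Lambda\varepsilon,\qquad\big||\delta^\ell|^2-1\big|\le\Lambda\varepsilon.$$
2. *The vectors $g^\ell$ and $P^{\ell j}\delta^j$, for hidden layers $\ell$ and $j<\ell$, have maximum norm at most $\Lambda\varepsilon$.*
3. *For $a\ge\varepsilon$ and $\ell\le L$, we have $\#\{k:|u_k^\ell|\le a\}\le\Lambda na$.*
4. *For every word $M$ there is a bounded scalar $m_M$, determined by the hidden weights, such that*
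$$\|(M-m_MI)_{A,B}\|\le\Lambda\sqrt{s/n}\qquad\text{whenever }\#A,\#B\le s.$$
*Here $m_M=0$ unless $M=P^{\ell j}D^j(P^{\ell j})^\top$.*

*Proof of Lemma 3.1.* The operator norm bound is the standard Gaussian one. Given the earlier layers, the coordinates of $u^\ell$ are independent Gaussians of variance $2|h^{\ell-1}|^2/n$, or $2/d$ if $\ell=1$. Gaussian tails and Bernstein's inequality give the bounds on $u^\ell,h^\ell,U$. They also show that the rank of $D^\ell$ is within $\sqrt n\log n$ of $n/2$. Binomial tail bounds at dyadic values of $a$ give item 3.

Now condition on layers $1,\dots,\ell$, on $u^{\ell+1}$, and on the layers after $\ell+1$. This determines $\delta^{\ell+1}$. The component of $g^\ell$ orthogonal to $h^\ell$ is an isotropic Gaussian of variance $2|\delta^{\ell+1}|^2/n$. The parallel component has length $|U|/|h^\ell|$, because $\langle g^\ell,h^\ell\rangle=U$. Downward induction gives the bound on $|\delta^\ell|$.

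Each vector in item 2 is obtained by applying a matrix of bounded norm, determined by the hidden weights, to the independent Gaussian vector $(W^{L+1})^\top$. This gives item 2.

Up to transposition, every word equals $W^\ell S$ or $W^\ell S(W^\ell)^\top$, where $S$ has bounded norm and depends only on earlier layers. Put $m_M=0$ in the first case and $m_M=2\operatorname{tr}(S)/n$ in the second. For fixed unit vectors $\xi,\xi'$, Gaussian tails and the Hanson–Wright inequality [13] give, conditionally on $S$,
$$\mathbb P\big(|\langle\xi,(M-m_MI)\xi'\rangle|>a\big)\le2\exp(-n\min\{a,a^2\}/C).$$
Take $a=\frac12\Lambda\sqrt{s/n}$. A union bound over supports and $1/4$-nets, comprising at most $(9n)^{2s}$ pairs, proves item 4. ∎

### 3.2 Analysis of perturbed weights and gates

For $\kappa\ge n^{-1/4}$, call weights and gates $(W',D')$ *$\kappa$-close* if $\|W'^\ell-W^\ell\|\lesssim\varepsilon$ for $\ell\ge2$ and each $D'^\ell$ differs from $D^\ell$ in $\lesssim n\kappa^2$ places. The first two items below follow the perturbation analysis of [1].

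**Lemma 3.2.** *On $\Omega$ the following holds.*

1. *If $|z-u^\ell|\lesssim1$, then $z$ and $u^\ell$ differ in sign in $\lesssim n^{2/3}$ places.*
2. *If $(W',D')$ is $\kappa$-close, then $|g'^\ell-g^\ell|+|\delta'^\ell-\delta^\ell|\lesssim\kappa$.*
3. *If $(W',D')$ and $(W'',D'')$ are $n^{-1/4}$-close, then $|Q'^{\ell j}\delta''^j|_\infty\lesssim\varepsilon$ for $j\le\ell\le L$. For $j<\ell\le L$, all entries of $Q'^{\ell j}$ are $\mathcal O(\varepsilon)$.*

*Proof of Lemma 3.2.* A sign change at $k$ requires $|u_k^\ell|\le n^{-1/3}$ or $|z_k-u_k^\ell|\ge n^{-1/3}$. This gives item 1. Item 2 follows by downward induction from
$$\delta'-\delta=D'(g'-g)+(D'-D)g,\qquad|(D'-D)g|\lesssim\kappa.$$

For item 3, replace all weights by their initial values, at a cost of $\mathcal O(\varepsilon)$. Write each gate, and the product $D'^jD''^j$, as the initial gate plus a diagonal matrix $E$ with $\lesssim\sqrt n$ nonzero entries. Expand the product. Apart from initial gates, each term is obtained by applying boundedly many factors $ME$, with $M$ a word or the identity, to a vector from Lemma 3.1(2).

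By Lemma 3.1(4) with $s=1$, the off-diagonal entries of $M$ are $\mathcal O(\varepsilon)$ and the diagonal entries are $\mathcal O(1)$. Hence $|MEz|_\infty\lesssim|z|_\infty$, which proves the first assertion. For the second, the expansion starts from a column of some $P^{ij}$, whose entries are $\mathcal O(\varepsilon)$. ∎

### 3.3 Analysis of residuals and preactivations during training

For the rest of Section 3, assume Setting 2.3, consider the ray process, and fix an integer $T\le\log_2n$.

**Lemma 3.3.** *Fix $q_1\in(q_0,1)$. On $\Omega$, for $t\le T$,*
$$\|W^\ell(t)-W^\ell\|\lesssim\varepsilon,\qquad|u^\ell(t)-u^\ell|\lesssim1,\qquad|b^\ell(t)|+|v^\ell(t)|\lesssim\varepsilon^2,\qquad|R_0(t)|+|R_1(t)|\le\Lambda^2,$$
$$R_1(t)=q^tR_1(0)+\mathcal O(n^{-1/6}),\qquad|R_1(t)|\lesssim q_1^t+\varepsilon^2.$$

*Proof of Lemma 3.3.* Initially the residual moments are at most $C\Lambda$ in absolute value. Suppose that the bound $\Lambda^2$ holds through time $t$.

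As long as the weights of layers $\ell\ge2$ have norm at most $4$ and $W^1,b$ have moved by at most $1$, we have $|\delta|,|v|\le C$ and $|h|\le C\sqrt n$. Since $\gamma\le C/n$, each step then changes the weights by at most $C\Lambda^2\varepsilon$ and the biases by at most $C\Lambda^2\varepsilon^2$. There are only logarithmically many steps, so the first three estimates hold through time $t+1$.

By Lemma 3.2(1), all gates in (3) are $n^{-1/6}$-close. Lemma 3.2(2) and Lemma 3.1(1) yield
$$U(t+1)-U(t)=-n\gamma R_1(t)\big(L/d+\mathcal O(n^{-1/6})\big)+\mathcal O\big(\varepsilon|R_0(t)||b(t)|\big).\tag{4}$$
Since $V(t)$ and $V(t+1)$ are $\mathcal O(\varepsilon^2)$, we obtain
$$R_1(t+1)=\big(q+\mathcal O(n^{-1/6})\big)R_1(t)+\mathcal O(\varepsilon^2).$$
Together with (2), this closes the induction and gives the last two estimates. ∎

The next lemma shows that the motion of a typical neuron depends, to leading order, on no gate changes but its own. Put $\rho(t)=-n\gamma R_1(t)$ and $\omega^\ell=d^{-1}\sum_{j=2}^\ell Q^{\ell j}\delta^j$. Note that $|\omega^\ell|_\infty\lesssim\varepsilon$ on $\Omega$.

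**Lemma 3.4.** *On $\Omega$, the pairs $(W(t),D(t))$ with $t\le T$ are $n^{-1/4}$-close. Moreover, there are bounded scalars $\Theta^\ell$, determined by the initial hidden weights, such that*
$$u^\ell(t)-u^\ell=\sum_{s<t}\rho(s)\big[\omega^\ell+\Theta^\ell(D^\ell(s)-D^\ell)g^\ell\big]+r^\ell(t),\tag{5}$$
*where $\#\{k:|r_k^\ell(t)|>n^{-2/3}\}\lesssim n^{1/3}$.*

*Proof of Lemma 3.4.* Suppose that all these pairs are $\kappa$-close. This is true for $\kappa=n^{-1/6}$. Define
$$\varphi^j(s)=(D^j(s)-D^j)g^j(s),\qquad\psi^j(t)=(D^j(t)-D^j)u^j(t).$$
Both have support of size $\lesssim n\kappa^2$, and $|\varphi^j(s)|\lesssim\kappa$. The backward recursion gives
$$\delta^j(s)-\delta^j=\varphi^j(s)+D^j(g^j(s)-g^j),\qquad g^j(s)-g^j=\sum_{j<i\le L}(P^{ij})^\top\varphi^i(s)+\mathcal O(\varepsilon).\tag{6}$$
For $1\le j\le L$ we have
$$h^j(t)-h^j=D^j(u^j(t)-u^j)+\psi^j(t),\qquad n^{-1}\langle h^j(s),h^j(t)\rangle=1/d+\mathcal O(\varepsilon).$$
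Summing (1) and using the forward recursion therefore gives
$$u^\ell(t)-u^\ell=\frac1d\sum_{s<t}\rho(s)\sum_{j=2}^\ell Q^{\ell j}\delta^j(s)+\sum_{j<\ell}P^{\ell j}\psi^j(t)+\mathcal O(\varepsilon).\tag{7}$$
Note that $|\psi^\ell_k(t)|\le|u^\ell_k(t)-u^\ell_k|$. Induction on $\ell$ in (7) thus shows that $u^\ell(t)-u^\ell=\sum_{s<t}\rho(s)\omega^\ell+\mathcal O(\kappa)$ and $|\psi^\ell(t)|\lesssim\kappa$.

Insert (6) into (7) and restrict to any set $A$ of $\lesssim n\kappa^2$ coordinates. Every word acting on a vector $\varphi$ or $\psi$ can be replaced by $m_MI$, at a cost of $\mathcal O(\kappa^2)$, by Lemma 3.1(4). The same argument in (6) gives
$$\varphi^\ell(s)=(D^\ell(s)-D^\ell)g^\ell+\mathcal O(\kappa^2).$$
This proves (5), with $\Theta^1=0$ and otherwise with $d\Theta^\ell$ equal to one plus the sum of the scalars $m_M$ of $P^{\ell j}D^j(P^{\ell j})^\top$ over $2\le j<\ell$. The remainder satisfies
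$$|r^\ell(t)_A|\lesssim\kappa^2\qquad\text{whenever }\#A\lesssim n\kappa^2.\tag{8}$$

Take $\kappa=n^{-1/6}$, and let $A$ be the set of changed gates at time $t$. The sum in (5) has maximum norm $\lesssim\varepsilon$. Each $k\in A$ therefore satisfies $|u_k^\ell|\lesssim\varepsilon$ or $|r_k^\ell(t)|>\varepsilon$. There are $\lesssim\sqrt n$ indices of the first kind and $\lesssim n^{1/3}$ of the second. This proves $n^{-1/4}$-closeness.

We may now use (8) with $\kappa=n^{-1/4}$. Any set of at most $\sqrt n$ indices with $|r_k^\ell(t)|>n^{-2/3}$ then has size $\lesssim n^{1/3}$. This gives the last assertion. ∎

### 3.4 Anti-concentration inequalities for preactivations during training

**Lemma 3.5.** *For $t\le T$, $\ell\le L$, and $a>0$,*
$$\sum_{k=1}^n\mathbb P(|u_k^\ell(t)|\le a)\lesssim2^t(na+n^{1/3}).$$

*Proof of Lemma 3.5.* On $\Omega$, replace $\rho(s)$ in (5) by $q^s\rho(0)$. This costs $\lesssim n^{-2/3}$ in maximum norm. Next decompose
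$$(W^{L+1})^\top=W^\perp+Uh^L/|h^L|^2.$$
The vectors $g^\ell,\omega^\ell$ depend linearly on the output weights, through matrices of bounded norm. Replacing these weights by $W^\perp$ costs $\lesssim\varepsilon$ in Euclidean norm. Hence, for all but $\lesssim n^{1/3}$ indices $k$,
$$u_k^\ell(t)=u_k^\ell+\rho(0)Y_k(\varsigma)+\mathcal O(n^{-2/3}).$$
Here $\varsigma\in\{0,1\}^t$ is the neuron's own gate history. For fixed $\varsigma$, the number $Y_k(\varsigma)$ is determined by the hidden weights and $W^\perp$.

Condition on these variables. We may restrict to hidden weights satisfying the bounds on $|h^j|$ in Lemma 3.1. Then $\rho(0)$ is an affine function of the Gaussian variable $U$ and has bounded density.

Let $a'=a+\Lambda^Kn^{-2/3}$ absorb the last error term. If $|u_k^\ell|>2a'$, the inequalities
$$|u_k^\ell+\rho(0)Y_k(\varsigma)|\le a',\qquad|\rho(0)|\le\Lambda^2$$
force $|Y_k(\varsigma)|\ge|u_k^\ell|/(2\Lambda^2)$. In all cases their conditional probability is therefore $\lesssim\min\{1,a'/|u_k^\ell|\}$. Given the earlier layers, $u_k^\ell$ has bounded density, so the expectation of this bound is $\lesssim a'$.

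Sum over $k$ and $\varsigma$, and add the exceptional indices and $n\mathbb P(\Omega^c)$. ∎

Lemma 3.5 still permits $n^{1/3}$ neurons arbitrarily close to zero. To exclude them, we vary one initial preactivation at a time. Let $\mathbf 1_k$ be the $k$th coordinate vector.

**Lemma 3.6.** *Fix an initialization in $\Omega$, a hidden neuron $(\ell,k)$, and $|\tau|\le1$. Add $\Xi=\tau\mathbf 1_k(h^{\ell-1})^\top/|h^{\ell-1}|^2$ to $W^\ell(0)$, and run (1) with the gates of the unperturbed ray process. Mark this run by primes. For $t\le T$,*
$$u_k'^\ell(t)-u_k^\ell(t)=\tau+\mathcal O(\varepsilon|\tau|),$$
*and every other hidden coordinate of $u(t)$ changes by $\mathcal O(\varepsilon|\tau|)$.*

*Proof of Lemma 3.6.* Write $W'^j(t)-W^j(t)=\mathbb 1\{j=\ell\}\Xi+\xi^j(t)$, and put
$$H(t)=\|\xi^1(t)\|+\varepsilon^{-1}\sum_{j\ge2}\|\xi^j(t)\|+\varepsilon^{-2}|b'(t)-b(t)|,$$
$$Z(t)=\max_{s<t}\big(|R_0'(s)-R_0(s)|+|R_1'(s)-R_1(s)|\big),\qquad Z(0)=0.$$
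We argue by induction while $H\le1$. At each such time, the layer recursions give
$$|\delta'-\delta|\lesssim\varepsilon(|\tau|+H),\qquad|u'-u|\lesssim|\tau|+H,\qquad|v'-v|\lesssim\varepsilon^2(|\tau|+H),\tag{9}$$
with all quantities taken at that time. The exact identity $u'^i-u^i=\sum_{j\le i}Q^{ij}(W'^j-W^j)h'^{j-1}$ then yields, for $i\le L+1$,
$$u'^i(t)-u^i(t)=\tau Q^{i\ell}(t)\mathbf 1_k+\sum_{j\le i}Q^{ij}(t)\xi^j(t)h^{j-1}(t)+\mathcal O\big(\varepsilon(|\tau|+H(t))\big).\tag{10}$$
The first term is absent when $i<\ell$.

Subtract the two versions of (1) and use (9). We obtain
$$\xi^j(t)=-\gamma\sum_{s<t}(R_1'(s)-R_1(s))\,\delta^j(s)h^{j-1}(s)^\top+\text{remainder}.\tag{11}$$
The remainder contributes $\lesssim\varepsilon(|\tau|+Z(t)+\max_{s<t}H(s))$ to $H(t)$. The biases contribute $\lesssim Z(t)+\varepsilon(|\tau|+\max_{s<t}H(s))$. Consequently,
$$\max_{s\le t}H(s)\lesssim Z(t)+\varepsilon|\tau|.\tag{12}$$

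Let $y(t)=-n\gamma\sum_{s<t}(R_1'(s)-R_1(s))$. Insert (11) into (10) with $i=L+1$. Since $|\delta_k^\ell(t)|\lesssim\varepsilon$ by Lemma 3.2(3), the computation that gave (4) now gives
$$U'(t)-U(t)=(L/d)\,y(t)+\mathcal O\big(n^{-1/6}Z(t)+\varepsilon|\tau|\big).$$
By (9) and (12), $V'(t)-V(t)$ is bounded by the same error term. Hence
$$y(t+1)=q\,y(t)+\mathcal O\big(n^{-1/6}Z(t)+\varepsilon|\tau|\big).$$
Because $|q|<1/16$, it follows that $|y(t)|$ and $Z(t+1)$ are $\lesssim n^{-1/6}Z(t)+\varepsilon|\tau|$. The implied factors do not depend on $t$. Thus $Z\lesssim\varepsilon|\tau|$ throughout, and (12) gives $H\lesssim\varepsilon|\tau|$, which closes the induction. The claim follows from (10) and Lemma 3.2(3). ∎

**Proposition 3.7.** *For $0<w\le1/n$,*
$$\mathbb P\Big(\min_{t\le T,\ \ell\le L,\ k\le n}|u_k^\ell(t)|\le w\Big)\lesssim2^T(nw+n^{-1/6}).$$

*Proof of Proposition 3.7.* Order the pairs $(t,\ell)$ lexicographically. Let $\mathcal B=\mathcal B_{t,\ell,k}$ be the event that $\Omega$ holds, that $|u_k^\ell(t)|\le w$, and that all coordinates at earlier pairs exceed $w$ in absolute value. Together with $\Omega^c$, these events cover the event in the statement.

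Condition on the entire initialization except the Gaussian coordinate $u_k^\ell(0)$ of row $k$ of $W^\ell$. Partition its range into intervals of length $w'=w\sqrt n\,\Lambda^{-K}$. Choose $K$ so that, in Lemma 3.6, a perturbation with $|\tau|\le w'$ moves every other neuron by less than $w$. Note that $w\le w'\le\varepsilon$.

Fix an interval $J$ that meets $\mathcal B$. Compare the ray processes started from $a\in J\cap\mathcal B$ and from any $a'\in J$. Suppose that the gates of neuron $(\ell,k)$ agree at all times before $s\le t$. Then *all* gates before $(s,\ell)$ agree. Indeed, as long as they agree, the second process equals the primed run of Lemma 3.6, and no other neuron moves far enough to change its gate. In particular,
$$\tfrac12|a-a'|\le|u_k^\ell(s;a)-u_k^\ell(s;a')|\le2|a-a'|.\tag{13}$$

Pick one $a\in J\cap\mathcal B$, and let $s_J\le t$ be the first time at which $|u_k^\ell(s_J;a)|\le4w'$. By (13) and induction, the gates of neuron $(\ell,k)$ before time $s_J$ are constant on $J$. Moreover,
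$$|u_k^\ell(s_J;a')|\le6w'\qquad\text{for every }a'\in J.\tag{14}$$
Thus at most $2^{t-s_J}$ gate histories before time $t$ occur on $J$. By (13), two points of $J\cap\mathcal B$ with the same history are at distance at most $4w$. The Lebesgue measure of $J\cap\mathcal B$ is therefore at most $4w\,2^{t-s_J}$.

Since $J$ meets $\Omega$, the conditional Gaussian density varies by at most a factor of two on $J$. Summing over the intervals and using (14), we obtain
$$\mathbb P(\mathcal B_{t,\ell,k})\le\frac{8w}{w'}\sum_{s\le t}2^{t-s}\,\mathbb P(|u_k^\ell(s)|\le6w').$$
By Lemma 3.5, the sum over $k$ is
$$\lesssim2^t\,\frac w{w'}\,(nw'+n^{1/3})\lesssim2^t(nw+n^{-1/6}).$$
It remains to sum over $t$ and $\ell$. ∎

## 4 Error analysis for GD processes in the training of deep ANNs

We first extend the control of the preactivations from logarithmic time to all times. We then state the two general results and deduce Theorem 1.1.

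### 4.1 Quantitative pathwise error analysis

In addition to Setting 2.3, assume that
$$0<\chi\le\tfrac16,\qquad|\beta|\le n^{-1/2-\chi},\qquad q_0<2^{-1-1/(2\chi)}.\tag{15}$$
The last inequality allows us to fix $q_1>q_0$ and $\zeta\in(0,\chi)$ with $\zeta\log_2(1/q_1)\ge1/2+\chi$. Put
$$T=\lceil\zeta\log_2n\rceil,\qquad w=n^{-1-(\chi+\zeta)/2}.$$
The following proof separates a fast slope from a slow intercept, as in [8].

**Proposition 4.1.** *Let $n$ be large. Suppose that $\Omega$ holds and that $|u_k^\ell(t)|>w$ for all hidden neurons and all $t\le T$. Then GD equals the ray process at all times, and every $f_{\theta(t)}$ is affine on $\{x\mathbf e:x\ge1/c\}$. The parameters converge to a local minimum of $\mathcal E$ whose realization there is $\alpha x+\beta$.*

*Proof of Proposition 4.1.* Continue (1) after time $T$ with the gates frozen at $D(T)$. By Lemma 3.3 and (15),
$$|R_1(T)|+|V(T)-\beta|\lesssim n^{-1/2-\chi}.$$
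Define $S(t)=\sum_{s=T}^t(|R_1(s)|+\gamma|R_0(s)|)$, and suppose that $S(t)\le n^{-1/2-\chi/2}$. This holds for $t=T$.

By (1), through time $t+1$ the weights and gates remain $n^{-1/4}$-close, the vectors $u^\ell$ have moved by $\mathcal O(1)$, and $|b|\lesssim n^{-1/2-\chi/2}$. Thus (4) remains valid, and its last term is $o(\gamma)|R_0(t)|$. The analogous identity for $V$, with $\tilde\delta^j=(\tilde Q^{L+1,j})^\top$, is
$$\begin{aligned}V(t+1)-V(t)&=\sum_j\big\langle\tilde\delta^j,(W^j(t+1)-W^j(t))\bar v^{j-1}(t)+b^j(t+1)-b^j(t)\big\rangle\\&=-\gamma(L+1)R_0(t)+o(\gamma)(|R_0(t)|+|R_1(t)|).\end{aligned}$$
By (2), there is an ordinary constant $C_0$ such that
$$\begin{aligned}|R_1(t+1)|&\le\tfrac12|R_1(t)|+C_0\gamma|V(t)-\beta|,\\|V(t+1)-\beta|&\le(1-\mathfrak v\gamma)|V(t)-\beta|+C_0\gamma|R_1(t)|.\end{aligned}$$
The function $\Phi=|R_1|+(2C_0/\mathfrak v)|V-\beta|$ therefore satisfies
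$$\Phi(t+1)\le\Phi(t)-\tfrac14|R_1(t)|-C_0\gamma|V(t)-\beta|.$$
Summing gives $S(t+1)\le C\Phi(T)\lesssim n^{-1/2-\chi}$. By induction this holds at all times. In particular, the parameters converge, $U(t)\to\alpha$, and $V(t)\to\beta$.

Now (3) and Lemma 3.2(3) show that, for $t\ge T$ and $\ell\le L$,
$$|u^\ell(t)-u^\ell(T)|_\infty\lesssim\varepsilon S(t)\lesssim n^{-1-\chi}.$$
For all $t\ge0$, the representation $v^\ell(t)=-\gamma\sum_{s<t}R_0(s)\sum_{j\le\ell}Q^{\ell j}(t)\delta^j(s)$ similarly gives $|v^\ell(t)|_\infty\lesssim n^{-1-\chi}$. Both bounds are $o(w)$.

Hence the frozen gates are those of the ray process, and $|u_k^\ell(t)|\ge w/2$ at all times. For $x\ge1/c$, the number $xu_k^\ell(t)+v_k^\ell(t)$ is nonzero and has the sign of $u_k^\ell(t)$. The ReLU ANN and the gated ANN therefore agree on this half-line. They also agree on the data for all parameters near $\theta(t)$, so their gradient steps coincide.

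The same sign margins hold at the limit. All nearby ANNs are thus affine on the data, and none has smaller risk than the least squares line. ∎

### 4.2 Quantitative probabilistic error analysis

**Theorem 4.2.** *Assume Setting 2.3 and (15). There are $a_0>0$ and $n_0$, depending only on $d,L,c,\chi,q_0$, such that for $n\ge n_0$ the following holds with probability at least $1-n^{-a_0}$.*

1. *Every GD iterate is affine on $\{x\mathbf e:x\ge1/c\}$.*
2. *GD converges to a local minimum that realizes the least squares line there.*

*In particular, for fixed data with $\beta=0$, this applies to $\gamma=\eta/n$ whenever $|1-\eta Lm_2/d|<1/16$.*

*Proof of Theorem 4.2.* By Lemma 3.1 and Proposition 3.7, the hypotheses of Proposition 4.1 fail with probability
$$\lesssim n^\zeta\big(n^{-(\chi+\zeta)/2}+n^{-1/6}\big)\lesssim n^{-(\chi-\zeta)/2}.$$
Choose $\nu$ small enough and take $a_0=(\chi-\zeta)/4$. ∎

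The next theorem concerns inputs that do not lie on a ray.

**Theorem 4.3.** *For $d\ge2$ and $L\ge1$ there is $C_*$ with the following property. Let $(X,Y)$ satisfy $1/c\le|X|\le\bar c$ and $|Y|\le c$, and let $X/|X|$ have a bounded density on the sphere. Run Setting 2.1 on $N$ independent samples, with*
$$n\ge N^{C_*},\qquad0<\gamma\le\frac d{L\bar c^2n}.$$
*With probability tending to one as $N\to\infty$, the training error converges to zero, and every iterate is within $n^{-1/3}$ of a positively homogeneous function, uniformly on $\mathbb R^d$.*

*Proof of Theorem 4.3.* Take $C_*=1/\nu$, so that $N\le\Lambda$. By the density assumption, the sample satisfies the hypothesis of Lemma 2.2 with probability at least $1-C/N$. We may also assume that $\Omega$ holds for all $N$ input directions.

Put $\lambda=N^{-4d-10}$. By Lemma 2.2 and Bernstein's inequality, the Gram matrix of the vectors $\sigma(W^1X_i)$ is at least $n\lambda I$, with probability tending to one. The Gram matrix of the gradients with respect to $W^2$ is its entrywise product with the Gram matrix of the vectors $\delta^2$ for the $N$ inputs. The latter has diagonal entries at least $1/2$. By the Schur product theorem, the full initial gradient Gram matrix satisfies $\mathcal K\succeq(n\lambda/2)I$. Lemma 3.1(1) also gives $\gamma\|\mathcal K\|/N\le1+o(1)$.

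Consider parameters within Euclidean distance $\Lambda^{4d+13}\varepsilon$ of the initialization. Their preactivation vectors at each $X_i$ have moved by $\mathcal O(1)$. Their gates, and the secant gates between any two such parameter vectors, are therefore $n^{-1/6}$-close. For a step within this ball, the secant identity
$$f_{\theta(t+1)}(X_i)-f_{\theta(t)}(X_i)=\sum_j\big\langle\tilde\delta_i^j,(W^j(t+1)-W^j(t))a_i^{j-1}(t)+b^j(t+1)-b^j(t)\big\rangle$$
holds, where $a_i^{j-1}(t)$ is the input to layer $j$. By Lemma 3.2(2), the residual vector $\varrho(t)\in\mathbb R^N$ satisfies
$$\varrho(t+1)=\big(I-\tfrac\gamma N(\mathcal K+E_t)\big)\varrho(t),\qquad\|E_t\|\lesssim n^{5/6}.$$
For small $\nu$ we have $\|E_t\|\le n\lambda/4$. Hence $|\varrho(t+1)|\le(1-\gamma n\lambda/(4N))|\varrho(t)|$.

Each step from a point in the ball has length at most $C\gamma\sqrt{n/N}\,|\varrho(t)|$. Since $|\varrho(0)|\le C\Lambda\sqrt N$, the total length is at most
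$$CN\Lambda\varepsilon/\lambda<\Lambda^{4d+13}\varepsilon.$$
By induction, GD never leaves the ball and $\varrho(t)\to0$.

Finally, deleting all biases produces a positively homogeneous function. Since $\|W^\ell(t)\|\le4$ for $\ell\ge2$, this changes the output at every input by at most $C|b(t)|\lesssim\varepsilon$. ∎

### 4.3 Qualitative probabilistic error analysis

**Corollary 4.4.** *In Theorem 4.3, let $Y=1$ and let $X$ have a bounded Lebesgue density. There is $c_0>0$ such that, with probability tending to one, every GD iterate has risk at least $c_0$.*

*Proof of Corollary 4.4.* Optimizing separately in each direction shows that the least risk of a positively homogeneous function is
$$\mathbb E\left[\frac{\operatorname{Var}\big(|X|\,\big|\,X/|X|\big)}{\mathbb E\big[|X|^2\,\big|\,X/|X|\big]}\right].$$
This is positive because $X$ has a density. Apply Theorem 4.3 and the triangle inequality in $L^2$. ∎

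*Proof of Theorem 1.1.* Under $\mathsf P$, the label is orthogonal to $1$ and to the scalar input $x$, and its second moment is $2$. Thus $\alpha=\beta=0$, and every function that is affine on the three inputs has risk at least $2$. Moreover, $m_2=14x_0^2/3$, so $q\to0$.

Apply Theorem 4.2 with $\mu=\mathsf P$ and a sufficiently large $c$. The function
$$1-3\sigma(x/x_0-1)+6\sigma(x/x_0-2)$$
interpolates the data and is realizable at every depth when $n\ge2$. The limiting local minimum is therefore not global. This proves item 3.

For item 1, let $N_1,N_2,N_3$ count the occurrences of the three points in the sample. The process $(N_1-N_3,N_2-N_3)$ is a centered random walk in $\mathbb Z^2$ with bounded increments. Such walks are recurrent [3]. Almost surely, the empirical measure thus equals $\mathsf P$ for infinitely many $N$.

Condition on the sample sequence. Along these $N$, Theorem 4.2 shows that $\mathcal R_N\ge2$ with conditional probability tending to one. By the reverse Fatou inequality, this occurs infinitely often almost surely.

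For item 2, the empirical frequencies are within $N^{-1/2}\log N$ of $1/3$ with probability tending to one. On this event, $|\beta|\le CN^{-1/2}\log N$ and $q\to0$ uniformly. Since $N\ge n_N^{1+a}$, condition (15) holds for large $N$ with $\chi=\min\{a/4,1/6\}$ and any fixed admissible $q_0>0$. Apply Theorem 4.2 conditionally on the sample. ∎
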